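\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\mathrm d}
\newcommand{\J}{\mathbf J}
\newcommand{\HH}{\mathcal H}
\newcommand{\g}{\mathfrak g}
\newcommand{\SF}{\texttt{SympFlow}}

\title{A Noether Theorem for Symplectic Neural Flows without Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hamiltonian systems owe their conservation laws to symmetry, and learned approximations of their flows generally break it. Energy and momenta can then drift even if the network is symplectic. This work shows that the conservation laws can be recovered after training, for all time, without giving up symplecticity or accuracy. We treat the time input and the reference frame of the network as mechanical variables, and confine their conjugate momenta between reflecting walls. For any \SF, any $C^2$ Hamiltonian with a compact energy well, and any compact group of unitary symmetries, this gives a Hamiltonian billiard whose trajectories consist of arcs of the unmodified network. From almost every initial state, the errors in the energy and in all the Noether momenta satisfy explicit bounds that do not depend on time. Bounds of the size of the training errors cost a bounded mean number of reflections per step. No equivariance, analyticity, small step or non-resonance is assumed. We also prove that Gibbs measures are preserved exactly and that, when the system has no other invariants, its time averages are approximated uniformly over all time horizons.
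\end{abstract}

\section{Introduction}\label{sec:intro}
Neural networks can approximate the flow of a Hamiltonian system over steps much longer than those of a classical integrator \cite{sympnets,sympflow,flashmd,ripken}. A long simulation composes such a network with itself many times, and its value depends on whether the first integrals of the system survive.

Symplecticity alone does not guarantee this, because Noether's theorem also needs a symmetry. A learned flow is not exactly autonomous, so it need not conserve an energy. Unless its architecture is equivariant, it need not conserve momenta either.

Canizares, Murari, Sch\"onlieb, Sherry and Shumaylov \cite{sympflow} introduced \SF, a network that is the exact flow of an explicit time-dependent Hamiltonian. Their a-posteriori estimate bounds the energy error at time $t$ by a multiple of $\varepsilon_2t$, where $\varepsilon_2$ is the residual. It assumes that the network never leaves the training region, and it does not address momenta. As they point out, the same bound holds for networks that are not symplectic. They leave a finer understanding of the energy behavior as an open direction.

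This work determines what the Hamiltonian structure of such a network makes possible. If the network is simply iterated, linear drift does occur (Proposition~\ref{prop:drift}). However, a \SF{} can be stopped at any value of its time input, and restarted from another value or in a rotated frame. Its explicit Hamiltonian tells us how to do so in a way that is symplectic and reverses the drift. The resulting \emph{reflected} \SF{} satisfies
\[
|H(x(t))-H(x(0))|\le 2\varepsilon_1+2w,\qquad |M(x(t))-M(x(0))|\le 2r\qquad\text{for all }t\in\R
\]
from almost every initial state (Theorem~\ref{thm:main}). Here $M$ is the momentum map, $\varepsilon_1$ is the Hamiltonian matching error, and $w,r>0$ are tolerances chosen by the user. The weights and the residual are unchanged, and $H$ need not be known.

\subsection{Outline of the paper}
Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:method} defines the reflected \SF, and Section~\ref{sec:theory} states our results. Section~\ref{sec:examples} applies them to three systems, and Section~\ref{sec:conclusions} discusses limitations and open questions. The proofs are in the appendices.

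\subsection{Related Work}\label{sec:related}
\paragraph{Long-time behavior of symplectic methods}
For analytic Hamiltonians and small steps, backward error analysis gives near-conservation of energy over exponentially long times \cite{bg,hlw}. For the nonlinear Schr\"odinger equation, the long-time results \cite{faou,gauckler} restrict the step in terms of the mesh, or require small data and non-resonance.

Exact conservation of energy by a constant-step symplectic method is obstructed by the theorem of Ge and Marsden \cite{ge}. Symplectic-energy-momentum integrators avoid the obstruction by solving for the step \cite{lee,kmo}, through an equation that has singularities \cite{shibberu}. Energy-stepping integrators \cite{gso} have bounded energy error for all time, because they solve exactly a system with a terraced potential. Both families are particular discretizations of a known system, and their momentum conservation comes from the symmetry of the discretization. We start instead from a given approximate flow that has no symmetry.

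Tupper \cite{tupper} showed that volume preservation and approximate energy conservation imply accurate long-time averages for ergodic systems. Our Theorem~\ref{thm:averages} follows his idea, with the conservation properties supplied by Theorem~\ref{thm:main}.

\paragraph{Learned models with broken symmetry}
Approximately invariant potentials can lose angular momentum quickly \cite{kos}. A learned potential can be symmetrized by averaging over frames \cite{puny,pozdnyakov}, but an average of symplectic maps is in general not symplectic. Random rotations and velocity rescaling are used at inference time \cite{langer,flashmd}. The former give no bound that is uniform in time, and the latter is not symplectic.

\paragraph{Reservoirs and billiards}
It is classical to restore a symmetry by making a clock or a frame dynamical. The conjugate momenta then absorb the error, and the difficulty is to keep them bounded. Bounded energy reservoirs go back to Creutz \cite{creutz}. The closest construction that we know is the bouncy Hamiltonian dynamics of Chin and Nishimura \cite{chin}, which reflects the physical velocity when a reservoir is exhausted. It is a volume-preserving sampler that is not symplectic and does not aim to follow the target equations. We reflect the clock and the frame, so the physical velocity changes only by an amount of the size of the residual. Our reflection law is the general one for Hamiltonian billiards, which follows the characteristics of the wall \cite{melrose}. The construction of the flow almost everywhere adapts the argument for ordinary billiards \cite{cfs}.

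\subsection{Main contributions}
\begin{itemize}
\item We prove that any \SF{} can be run as a symplectic, equivariant, one-parameter group on an extended phase space, with energy and momentum errors bounded for infinite time. We also bound the mean number of reflections (Theorem~\ref{thm:main}).
\item We show that this dynamics preserves Gibbs measures exactly, without momentum reversals (Corollary~\ref{cor:gibbs}). If the system has no further invariants, it also reproduces time averages uniformly in the horizon (Theorem~\ref{thm:averages}).
\item We show that both the feedback and the symplectic structure matter. No prescribed sequence of frames prevents linear drift (Proposition~\ref{prop:drift}), and the result fails for networks that only preserve volume (Section~\ref{sec:oscillator}).
\end{itemize}

\section{Methodology}\label{sec:method}
We consider the system $\dot x=\J\nabla H(x)$, where $x=(q,p)\in\R^{2d}$, $\J(q,p)=(p,-q)$ and $H\in C^2(\R^{2d})$. Its flow is $\phi_{H,t}$. We write $|\cdot|$ for Euclidean norms and for Lebesgue measure.

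Let $G$ be a closed group of matrices that are both orthogonal and symplectic, and suppose that $H(gx)=H(x)$ for all $g\in G$. The main example is $SO(3)$ acting on the positions and momenta of a system of particles, and the trivial group is allowed. Let $k=\dim G$, and equip the Lie algebra $\g$ with an inner product invariant under conjugation. The momentum map $M:\R^{2d}\to\g$ is defined by
\[
\langle M(x),\xi\rangle=-\tfrac12\,x^\top\J\xi x,\qquad \xi\in\g .
\]
It is conserved by $\phi_{H,t}$ and satisfies $M(gx)=gM(x)g^{-1}$.

We fix a compact $G$-invariant set $\Omega\subset\R^{2d}$ and a number $E$ such that $H\ge E$ on $\partial\Omega$. The energy well
\[
U=\{x\in\Omega:H(x)<E\}
\]
is open and invariant under $\phi_{H,t}$. We set $C_M=\sup_\Omega\|DM\|$, and let $\Lambda$ be a Lipschitz constant of $\nabla H$ on $\Omega$.

\subsection{The network and its Hamiltonian}
A \SF{} $\bar\psi_s$, $s\in[0,\Delta t]$, is a finite composition of layers
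\[
(q,p)\mapsto\big(q,\ p-\nabla V(s,q)+\nabla V(0,q)\big),\qquad (q,p)\mapsto\big(q+\nabla V(s,p)-\nabla V(0,p),\ p\big),
\]
each with its own smooth potential $V$. Its inverse is explicit. If $H^1$ and $H^2$ generate flows $\phi^1_s$ and $\phi^2_s$, then $\phi^2_s\circ\phi^1_s$ is generated by
\begin{equation}\label{eq:composition}
H^2(s,x)+H^1\big(s,(\phi^2_s)^{-1}(x)\big),
\end{equation}
see \cite[Proposition 1]{sympflow}. This gives an explicit function $\HH$ with
\begin{equation}\label{eq:network}
\partial_s\bar\psi_s(x)=\J\nabla\HH(s,\bar\psi_s(x)),\qquad\bar\psi_0=\mathrm{id}.
\end{equation}
We only use that the $\bar\psi_s$ are diffeomorphisms of $\R^{2d}$ satisfying \eqref{eq:network} with $\HH\in C^2([0,\Delta t]\times\R^{2d})$. Classical splitting methods are therefore included. We do \emph{not} assume that $\HH$ is $G$-invariant.

The quality of the network is measured by three suprema over $[0,\Delta t]\times\Omega$:
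\[
\varepsilon_1=\sup|\HH-H|,\qquad\varepsilon_2=\sup|\nabla\HH-\nabla H|,\qquad\varepsilon_3=\Delta t\,\sup|\partial_s\HH| .
\]
The first two are the matching error and the residual of \cite{sympflow}, evaluated on $\Omega$. The third depends only on the network, and will only affect the cost.

\subsection{The clock, the frame and their reservoirs}
We first close the time input into a loop. Identify $\mathbb T=\R/\mathbb Z$ with $[0,1)$. Choose a smooth $a:\mathbb T\to[0,\infty)$ that is positive exactly on $(1/3,2/3)$ and has integral $\Delta t$, and put $s(\theta)=\int_0^\theta a$. Choose a smooth $\alpha:\mathbb T\to[0,1]$ that vanishes near $0$, equals $1$ on $[1/3,2/3]$, and is monotone on each of the other two thirds. Define
\[
\widehat H(\theta,x)=\alpha(\theta)\,\HH(s(\theta),x)+(1-\alpha(\theta))\,H_*(x).
\]
We take $H_*=H$ if $H$ is known, and $H_*=\HH(0,\cdot)$ otherwise. The network runs during the middle third of the loop. The other two thirds reset its time input and take no physical time. For either choice of $H_*$, we have $\widehat H\in C^2(\mathbb T\times\R^{2d})$ and
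\begin{equation}\label{eq:loop}
\sup_{\mathbb T\times\Omega}|\widehat H-H|\le\varepsilon_1,\qquad\int_{\mathbb T}\sup_{x\in\Omega}|\partial_\theta\widehat H(\theta,x)|\,\dd\theta\le2\varepsilon_1+\varepsilon_3 .
\end{equation}

An extended state is a point
\[
z=(x,\theta,e,g,\mu)\in\mathcal N=\R^{2d}\times\mathbb T\times\R\times G\times\g .
\]
We call $\theta$ the \emph{clock}, $g$ the \emph{frame}, and $e,\mu$ the \emph{reservoirs}. The total energy and total momentum are
\[
K(z)=\widehat H(\theta,g^{-1}x)+e,\qquad Q(z)=M(x)+\mu .
\]
Given $w,r>0$, we work in
\[
Z=\{z\in\mathcal N:\ x\in\Omega,\ |e|\le w,\ |\mu|\le r,\ K(z)<E-w-\varepsilon_1\}.
\]
By \eqref{eq:loop}, every state in $Z$ has $x\in U$. Conversely, if $x\in\Omega$ and $H(x)<E-2w-2\varepsilon_1$, then $z\in Z$ for all $\theta$, $g$, $|e|\le w$ and $|\mu|\le r$.

The space $\mathcal N$ carries the closed two-form
\[
\varpi=\sum_i\dd q_i\wedge\dd p_i+a(\theta)\,\dd\theta\wedge\dd e-\dd\vartheta,\qquad\vartheta=\langle\mu,\dd g\,g^{-1}\rangle .
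\]
Let $Z^\circ=Z\cap\{a(\theta)>0\}$ be the set of states in which the network is running. There we can use $s=s(\theta)$ as a coordinate, and $\varpi$ is the canonical symplectic form of $\R^{2d}\times T^*(0,\Delta t)\times T^*G$. We normalize the Liouville measure on $Z^\circ$ as $m=\dd x\otimes\pi$, where $\pi$ is the uniform probability law of $(s,e,g,\mu)$ on $(0,\Delta t)\times[-w,w]\times G\times\{|\mu|\le r\}$.

\subsection{The reflected \SF}
The dynamics alternates flights and reflections.

\paragraph{Flights}
From a state $z_0$, the frame stays fixed and the clock advances. The other variables are
\begin{equation}\label{eq:flight}
x=g\,\bar\psi_{s(\theta)}\circ\bar\psi_{s(\theta_0)}^{-1}(g^{-1}x_0),\qquad e=K(z_0)-\widehat H(\theta,g^{-1}x),\qquad\mu=Q(z_0)-M(x).
\end{equation}
Physical time advances by $s(\theta)-s(\theta_0)$. When $\theta$ reaches $1$, a new flight starts from $\theta=0$. With $g=I$ and no reflections, this is the long-time extension used in \cite{sympflow}.

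\paragraph{Reflections}
A flight also ends when a reservoir reaches its limit.
\begin{itemize}
\item If $|e|=w$, we replace $\theta$ by $\theta+\sigma$.
\item If $|\mu|=r$, we replace $g$ by $\exp(\sigma\mu/r)\,g$.
\end{itemize}
In both cases, $\sigma$ is the smallest positive number for which $K$ has the same value as before. All other variables, including $x$ and the physical time, are unchanged.

We write $\Psi_t(z)$ for the state after physical time $t$, and $x(t)$ for its first component. For $t<0$, the rules are run backwards. Computing $\Psi_t$ requires evaluations of $\bar\psi$, $\bar\psi^{-1}$, $\widehat H$ and $M$, and the solution of equations in one real unknown.

The reason a reflection works is the following. Since the network is Hamiltonian, the rate at which a reservoir fills is proportional to the derivative of $K$ with respect to $\sigma$. Since $\mathbb T\times G$ is compact, $K$ returns to its initial value as $\sigma$ grows. At the first return its derivative generically has the opposite sign, so the reservoir starts to empty.

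\section{Theoretical analysis of the reflected \SF}\label{sec:theory}
Our main result needs no smallness assumption on $\Delta t$ or on the errors, and no bound on the Lipschitz constant of the network.

\begin{thm}[Noether theorem for \SF]\label{thm:main}
In the setting of Section~\ref{sec:method}, let $w,r>0$ be arbitrary. For $m$-almost every $z\in Z^\circ$, the trajectory of $z$ is defined for all $t\in\R$ and has finitely many flights in each bounded time interval. Moreover, the following statements hold.
\begin{enumerate}[label=(\roman*)]
\item \textup{(Conservation)} $K$ and $Q$ are constant along these trajectories. For all $t\in\R$, we have $x(t)\in U$ and
\[
|H(x(t))-H(x(0))|\le2\varepsilon_1+2w,\qquad|M(x(t))-M(x(0))|\le2r .
\]
\item \textup{(Accuracy)} The curve $x(t)$ is continuous and piecewise $C^1$, and $|\dot x-\J\nabla H(x)|\le\varepsilon_2$. Hence $|x(t)-\phi_{H,t}(x(0))|\le\varepsilon_2\,t\exp(\Lambda t)$ for $t\ge0$.
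\item \textup{(Structure)} Up to null sets, $(\Psi_t)_{t\in\R}$ is a group of $m$-preserving bijections of $Z^\circ$. It commutes with the action $\gamma\cdot z=(\gamma x,\theta,e,\gamma g,\gamma\mu\gamma^{-1})$ of $G$. For each $t$, almost every state has a neighborhood on which $\Psi_t$ is $C^1$ and $\Psi_t^*\varpi=\varpi$.
\item \textup{(Cost)} The number $N_I(z)$ of reflections in a bounded time interval $I$ satisfies
\begin{equation}\label{eq:cost}
\frac1{|U|}\int_{Z^\circ}N_I\,\dd m\le\frac{|I|}{\Delta t}\left(\frac{2\varepsilon_1+\varepsilon_3}{2w}+\frac{k\,C_M\,\varepsilon_2\,\Delta t}{2r}\right).
\end{equation}
\end{enumerate}
\end{thm}

\begin{proof}[Outline of the proof]
The argument has five steps.
\begin{enumerate}
\item Identify the flights with the Hamiltonian flow of $K$, up to a change of time.
\item Show that reflections match outgoing and incoming states bijectively, preserving the flux and the form $\varpi$.
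\item Exclude tangencies, corners and accumulating reflections outside a null set.
\item Deduce (i)--(iii), using the Poincar\'e--Cartan form for symplecticity.
\item Bound the number of reflections by the flux through the walls.
\end{enumerate}
They are carried out in Appendix~\ref{app:main}.
\end{proof}

\begin{remark}
The choice $w=n(2\varepsilon_1+\varepsilon_3)$, $r=nkC_M\varepsilon_2\Delta t$ gives at most one reflection every $n$ network steps, in the mean sense of \eqref{eq:cost}. The momentum bound in (i) holds however inaccurate the network is, and accuracy only determines how often the frame must turn. Forward invariance of the training region, which is a hypothesis in \cite[Theorem 2]{sympflow}, is replaced here by the conclusion $x(t)\in U$.
\end{remark}

We next turn to long-time statistics. Let $P$ be the first-return map of the dynamics to $Z\cap\{\theta=0\}$, extended by the identity to the other states with $\theta=0$. On a loop of the clock with no reflection, $P$ performs the ordinary step $x\mapsto g\bar\psi_{\Delta t}(g^{-1}x)$.

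\begin{corollary}[Exact equilibria]\label{cor:gibbs}
Take $H_*=H$, and let $\beta\in\R$ and $\zeta\in\g$. Draw $x$ with density proportional to $\exp(-\beta H-\langle\zeta,M\rangle)$ on a Borel set containing $\Omega$ on which this function is integrable. Independently, draw $g$ from Haar measure, and draw $e\in[-w,w]$ and $|\mu|\le r$ with density proportional to $\exp(-\beta e-\langle\zeta,\mu\rangle)$. Then all iterates of $P$ are almost surely defined, and they preserve this law.
\end{corollary}

Thus the error of the network introduces no bias in the equilibrium law of $x$. For single trajectories, we assume that the Noether integrals $\Pi=(H,M)$ account for all invariants in the region of interest. This covers systems that are ergodic on almost every level set of $\Pi$, whether they are chaotic or integrable.

\begin{thm}[Time averages over all horizons]\label{thm:averages}
Let $O\subset\R\times\g$ be open and let $U_0=U\cap\Pi^{-1}(O)$. Suppose that every $\phi_H$-invariant function in $L^1(U_0)$ agrees almost everywhere with a Borel function of $\Pi$. For every $f\in C(\Omega)$ and $\eta>0$, there is $\delta>0$, independent of the network and of $\Delta t$, with the following property. If $\varepsilon_1,\varepsilon_2,w,r\le\delta$, then
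\[
\sup_{T>0}\left|\frac1T\int_0^Tf(x(t))\,\dd t-\frac1T\int_0^Tf\big(\phi_{H,t}(x(0))\big)\,\dd t\right|\le\eta
\]
for all initial states with $x(0)\in U_0$, outside a set of $(\dd x\otimes\pi)$-measure at most $\eta$.
\end{thm}

Corollary~\ref{cor:gibbs} and Theorem~\ref{thm:averages} are proved in Appendix~\ref{app:statistics}. Our last result shows that the same three errors give no such control without feedback. An iterated network can follow any finite sequence of sufficiently small jumps.

\begin{proposition}[Drift without reflections]\label{prop:drift}
Let $H(q,p)=H_{\mathrm p}(p)+H_{\mathrm q}(q)$ be smooth. There is $c>0$, depending only on $H$, $\Omega$ and $\Delta t$, with the following property. Let $\varepsilon,\delta>0$, let $g_0,\dots,g_{n-1}\in G$, and let $y_0,\dots,y_n\in U$ satisfy $|y_{j+1}-\phi_{H,\Delta t}(y_j)|\le c\varepsilon$. Then there is a \SF{} with $\varepsilon_1<\delta$ and $\varepsilon_2,\varepsilon_3<\varepsilon$ that has an orbit
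\[
x_{j+1}=g_j\bar\psi_{\Delta t}(g_j^{-1}x_j)\qquad\text{with }|x_j-y_j|<\delta\text{ for }0\le j\le n .
\]
\end{proposition}

The proof is in Appendix~\ref{app:drift}. Taking every jump in the direction of $\nabla H$ makes the energy grow at a rate proportional to $\varepsilon$, while the sequence stays in $U$ and away from critical points. The same applies to each component of $M$. In particular, the linear growth in the estimate of \cite{sympflow} cannot be removed by reducing the matching error.

\section{Examples}\label{sec:examples}
The following applications are analytical, and we report no numerical experiments.

\subsection{Two-dimensional harmonic oscillator}\label{sec:oscillator}
Write $u=q+ip\in\mathbb C^2$. Take $H=|u|^2/2$, $G=U(2)$ and $\Delta t=1$, and let $\Omega$ be a ball centered at the origin. For $0<\varepsilon<1$, consider
\[
\bar\psi_s(u)=\big(\exp(-i(1+\varepsilon)s)\,u_1,\ \exp(-i(1-\varepsilon)s)\,u_2\big).
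\]
This is a \SF{} with quadratic potentials, because a planar rotation by less than a half turn is a product of three shears depending smoothly on the angle. Its errors are $\mathcal O(\varepsilon)$, it is the exact flow of an analytic autonomous Hamiltonian, and it conserves $H$ exactly.

Nevertheless, iterating it multiplies $\bar u_1u_2$ by $\exp(2i\varepsilon t)$. The angular momentum $\operatorname{Im}(\bar u_1u_2)$ therefore has time average zero, whatever its initial value and however small $\varepsilon$ is. So even exact energy conservation does not give correct averages. With reflections, the angular momentum stays within $\mathcal O(r)$ of its initial value forever. Theorem~\ref{thm:averages} applies, since $M(u)$ determines the true orbit of $u$.

To see the role of symplecticity, take instead $G=U(1)\times U(1)$ and the approximate flow
\[
u\mapsto\big(\exp((-i+\varepsilon)s)\,u_1,\ \exp((-i-\varepsilon)s)\,u_2\big).
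\]
It preserves volume and has residual $\mathcal O(\varepsilon)$. It is also autonomous and equivariant, so changes of clock and frame have no effect on it. Under every restart rule, every orbit with $u_1\ne0$ leaves $\Omega$.

\subsection{H\'enon--Heiles system}
Let $H=\frac12|p|^2+\frac12|q|^2+q_1^2q_2-\frac13q_2^3$, the chaotic test problem of \cite{sympflow}, and let $G$ be trivial. For $0<E<1/6$, take as $\Omega$ the bounded component of $\{H\le E\}$. Energy drift is especially harmful here, since orbits with energy above $1/6$ can escape to infinity. By Theorem~\ref{thm:main}, almost every reflected trajectory that starts in $\Omega$ with $H<E-2\varepsilon_1-2w$ stays in the well forever, with energy error at most $2\varepsilon_1+2w$. Taking $H_*=\HH(0,\cdot)$, this also applies to a network trained only on trajectory data.

\subsection{Nonlinear Schr\"odinger equation}
Let $u(\xi)=\sum_{|j|\le N}(q_j+ip_j)\exp(ij\xi)$, and let $\mathcal A=1-\partial_\xi^2$. With normalized measure on the circle, set
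\[
H(u)=\tfrac12\|u\|_{H^1}^2+V(u),\qquad\|u\|_{H^1}^2=\langle\mathcal Au,u\rangle,\qquad V(u)=\tfrac14\int|u|^4 .
\]
Take $\Omega=\{H\le E\}$, and let $G$ be the group of translations of the circle.

The Fourier split-step method replaces $V$ by its quadrature $V_N$ on $2N+1$ equally spaced points. This makes the nonlinear flow explicit, but breaks translation invariance. By \eqref{eq:composition}, the method $\bar\psi_s=\exp(-is\mathcal A)\circ\phi_{V_N,s}$ has the Hamiltonian
\[
\HH(s,u)=\tfrac12\|u\|_{H^1}^2+V_N(v),\qquad v=\exp(is\mathcal A)u .
\]
We have $\nabla V(u)=P_N(|u|^2u)$ and $\nabla V_N(u)=I_N(|u|^2u)$, where $P_N$ is Fourier truncation and $I_N$ is trigonometric interpolation. The space $H^1$ is an algebra embedded in $L^\infty$, and the following standard bounds hold uniformly in $N$:
\begin{gather*}
\|I_Nf\|_{H^1}\le C\|f\|_{H^1},\qquad\|(I_N-P_N)f\|_{L^2}\le CN^{-1}\|f\|_{H^1},\\
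\|(\exp(\pm is\mathcal A)-1)f\|_{L^2}\le\sqrt{2s}\,\|f\|_{H^1}.
\end{gather*}
Below, $C$ depends only on $E$. On $\Omega$, these bounds give
\[
|\partial_s\HH|\le\|I_N(|v|^2v)\|_{H^1}\|v\|_{H^1}\le C,\qquad|V_N-V|=\tfrac14|(\nabla V_N-\nabla V)\cdot u|\le C/N .
\]
Applying them also to $\nabla\HH-\nabla H=\exp(-is\mathcal A)I_N(|v|^2v)-P_N(|u|^2u)$, we obtain
\[
\varepsilon_1\le C(\Delta t+N^{-1}),\qquad\varepsilon_2\le C(\Delta t^{1/2}+N^{-1}),\qquad\varepsilon_3\le C\Delta t .
\]

Choose $w=\Delta t$. From almost every state in $Z^\circ$, the reflected method has energy error at most $C(\Delta t+N^{-1})$ and momentum error at most $2r$, for all time. It conserves mass exactly, since every flight does. This requires no relation between $\Delta t$ and $N$, no smallness of the data, and no non-resonance condition. We do not claim a mesh-independent bound on the number of reflections.

\section{Conclusions and further work}\label{sec:conclusions}
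We have shown that a symplectic neural flow does not need the symmetries of a system in order to respect its conservation laws for all time. It is enough that the network has a Hamiltonian which can be evaluated. That Hamiltonian, used in \cite{sympflow} for regularization and analysis, determines reflections of the clock and the frame which stop the drift and keep the dynamics symplectic.

The result has the usual limitations of a billiard. It holds for almost every initial state, the flow can be discontinuous at grazing trajectories, and the number of reflections is bounded only in the mean. Symplecticity holds in the extended phase space and assumes that the scalar equations are solved exactly. Efficient event detection and cost bounds for individual trajectories remain open. So does the case of non-compact symmetry groups, where $K$ need not return to its value as the frame moves.

\appendix

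\section{Background}\label{app:background}
We use four standard facts. We write $X^\sigma$ for the flow of a vector field $X$. For the last two facts, see \cite{cfs}.
\begin{enumerate}[label=(B\arabic*)]
\item Let $\Theta$ be a closed $C^1$ form and $X$ a $C^1$ vector field with $\iota_X\Theta=0$. If $\sigma$ is a $C^1$ function on a submanifold, then $y\mapsto X^{\sigma(y)}(y)$ pulls $\Theta$ back to its restriction to that submanifold. Indeed, the flow preserves $\Theta$ by Cartan's formula, and varying $\sigma$ only adds multiples of $X$ to the derivative.
\item Consider a $C^1$ map between manifolds of equal dimension. By the area formula, the image of a Borel set is null if and only if the Jacobian vanishes almost everywhere on that set.
\item Consider an invertible map preserving a finite measure $\nu$. Almost every point of a measurable set returns to it infinitely often in both time directions, and the first-return map preserves the restriction of $\nu$. If $\tau>0$ is integrable, the special flow on $\{(y,v):0\le v<\tau(y)\}$ preserves $\nu\otimes\dd v$. This flow increases $v$ at unit speed, and applies the map and resets $v$ when $v$ reaches $\tau(y)$.
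\item For a measurable flow preserving a finite measure and $D\in L^1$, the averages of $D$ over $[0,T]$ converge in $L^1$ to an invariant function as $T\to\infty$. The set on which their supremum over $T>0$ exceeds $\kappa>0$ has measure at most $\|D\|_{L^1}/\kappa$.
\end{enumerate}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection*{Step 1: The flights are Hamiltonian}
Define a $C^1$ vector field $Y$ on $\mathcal N$ by
\[
x'=a(\theta)\J\nabla_xK,\qquad\theta'=1,\qquad e'=-\partial_\theta K,\qquad g'=0,\qquad\mu'=-DM(x)\,x' .
\]
Both $K$ and $Q$ are constant along $Y$. Since $g$ is orthogonal and commutes with $\J$, the point $y=g^{-1}x$ satisfies $y'=a(\theta)\J\nabla\HH(s(\theta),y)$. The orbits of $Y$ are therefore given by \eqref{eq:flight}. In particular $Y$ is complete, and physical time satisfies $t'=a(\theta)$.

For $\xi\in\g$, let $\partial_\xi K$ be the derivative of $K$ when $g$ is replaced by $\exp(\sigma\xi)g$, taken at $\sigma=0$. Thus $\partial_\xi K=-\nabla_xK\cdot\xi x$. Since $\nabla\langle M,\xi\rangle=-\J\xi x$, we obtain
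\begin{equation}\label{eq:torque}
\langle\mu',\xi\rangle=(\J\xi x)\cdot(a\J\nabla_xK)=-a\,\partial_\xi K .
\end{equation}
Contracting $Y$ with the three terms of $\varpi$ gives, in order,
\[
a\,\nabla_xK\cdot\dd x,\qquad a\,(\dd e+\partial_\theta K\,\dd\theta),\qquad-\langle\mu',\dd g\,g^{-1}\rangle .
\]
Adding these terms and using \eqref{eq:torque}, we find
\begin{equation}\label{eq:hamiltonian}
\iota_Y\varpi=a\,\dd K .
\end{equation}

Let $\dd g$ denote Haar probability measure and $B_r=\{\mu\in\g:|\mu|\le r\}$. Set
\[
\widehat m=\dd x\,\dd\theta\,\frac{\dd e}{2w}\,\dd g\,\frac{\dd\mu}{|B_r|},
\]
so that $a\,\widehat m=\Delta t\,m$ on $Z$. The component $x'$ has zero divergence in $x$, and no component of $Y$ depends on $(e,\mu)$. Hence $Y$ preserves $\widehat m$.

Finally, an orbit of $Y$ that starts in $Z$ stays in $Z$, in both time directions, as long as $|e|\le w$ and $|\mu|\le r$. Indeed, $K$ is constant, so \eqref{eq:loop} forces $H(x)<E$ while $x\in\Omega$. Thus $x$ cannot reach $\partial\Omega$.

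\subsection*{Step 2: The reflections}
Consider the hypersurfaces
\[
W_0=\{\theta=0\},\qquad W_1=\{|e|=w\},\qquad W_2=\{|\mu|=r\},
\]
where $W_2$ is empty if $k=0$. We call them walls, although $W_0$ is crossed without reflection. Let $\lambda$ be the surface measure that $\widehat m$ induces on them, with normal coordinates $\theta$, $|e|$ and $|\mu|$.

On $W_1$, put $S=\partial_\theta$ and $b=-\operatorname{sign}e$. On $W_2$, let $S$ generate $g\mapsto\exp(\sigma\mu/r)g$, and put $b=-a(\theta)$. In both cases the flow of $S$ preserves the wall, $\lambda$ and $b$. By the equation for $e'$ and by \eqref{eq:torque}, the outward normal component of $Y$ is $b\,SK$, where $SK$ is the derivative of $K$ along $S$. The flux measure $\nu=|\iota_Y\widehat m|$ is therefore
\[
\nu=\lambda\ \text{ on }W_0,\qquad\nu=|b\,SK|\,\lambda\ \text{ on }W_1\text{ and }W_2 .
\]

Let $\Gamma_\pm$ consist of the points of $Z$ that lie on exactly one wall, and that either belong to $W_0$ or satisfy $\pm b\,SK>0$. Both sets have finite $\nu$-measure, because $Z$ is relatively compact. Let $R$ be the identity on $W_0$ and the reflection rule on the other two walls.

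\begin{lemma}\label{lem:reflection}
After removing $\nu$-null sets, $R$ is a $\nu$-preserving bijection from $\Gamma_+$ to $\Gamma_-$. Near each remaining point, it is a $C^1$ diffeomorphism of the wall that preserves $K$, $Q$ and the restriction of $\varpi$.
\end{lemma}

\begin{proof}
There is nothing to prove on $W_0$. For $y$ on $W_1$ or $W_2$, write $K_y(\sigma)=K(S^\sigma y)$. The motion $S^\sigma y$ is given by a one-parameter subgroup of a compact group. Hence there are $\sigma_n\to+\infty$ such that $K_y(\sigma\pm\sigma_n)\to K_y(\sigma)$ for every $\sigma$.

If $SK(y)\neq0$, then $K_y$ takes values on both sides of $K(y)$ near $0$. It therefore does so near $\pm\sigma_n$ for large $n$. So the equation $K_y(\sigma)=K(y)$ has positive and negative roots. Since $0$ is an isolated root, there are a smallest positive root $\sigma(y)$ and a largest negative one.

Let $\mathcal E$ be the set of $y$ such that $SK(y)\ne0$ and $K(y)$ is a critical value of $K_y$. It is a countable union of compact sets. By (B2), the critical values of $K_y$ form a null set. By (B2) again, so do the regular points of $K_y$ at which these values are taken. Thus $\{\sigma:S^\sigma y\in\mathcal E\}$ is null for every $y$. Since $\lambda$ is $S$-invariant, Fubini's theorem gives
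\[
\lambda(\mathcal E)=\int\!\!\int_0^1\mathbf 1_{\mathcal E}(S^\sigma y)\,\dd\sigma\,\dd\lambda(y)=0 .
\]

For $y\in\Gamma_+\setminus\mathcal E$, the numbers $0$ and $\sigma(y)$ are consecutive simple roots, so $SK(Ry)$ and $SK(y)$ have opposite signs. The point $Ry$ lies in $Z$, since $x$, $e$, $\mu$ and $K$ are unchanged. It does not lie on a second wall. The only possibility would be a jump along $W_1$ onto $W_0$, and $\partial_\theta K=0$ there. Hence $Ry\in\Gamma_-\setminus\mathcal E$. Moving to the largest negative root gives the inverse map. By the implicit function theorem, both maps are locally $C^1$.

The Jacobian of $R(y)=S^{\sigma(y)}y$ with respect to $\lambda$ is $|1+S\sigma|$. Differentiating $K(Ry)=K(y)$ along $S$ gives
\[
SK(Ry)\,\big(1+S\sigma(y)\big)=SK(y).
\]
As $b$ is unchanged, $R$ preserves $\nu$.

By (B1), it remains to check that $\iota_S\varpi$ vanishes on the wall. On $W_1$, we have $\iota_S\varpi=a\,\dd e$, which does. On $W_2$, note that the action $(g,\mu)\mapsto(\gamma g,\gamma\mu\gamma^{-1})$ preserves $\vartheta$. By Cartan's formula, its generator $X_\xi=(\xi g,[\xi,\mu])$ satisfies $\iota_{X_\xi}(-\dd\vartheta)=\langle\dd\mu,\xi\rangle$. At a point of $W_2$, take $\xi=\mu/r$. Then $X_\xi=S$ at that point, and $\iota_S\varpi=\dd|\mu|$ vanishes on $W_2$.
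\end{proof}

\subsection*{Step 3: Existence for all time}
The map $(\sigma,y)\mapsto Y^\sigma(y)$ on $\R\times W_i$ is $C^1$ and pulls $\widehat m$ back to $\dd\sigma\otimes\nu$. By (B2), a Borel subset of a wall is $\nu$-null if and only if the union of the $Y$-orbits through it is $\widehat m$-null.

Let $\mathcal B$ be the set of points that lie on two walls, or at which $Y$ is tangent to a wall. It is $\nu$-null. The union $\mathcal B^*$ of the $Y$-orbits through it is therefore $\widehat m$-null, and meets each wall in a $\nu$-null set.

For $y\in\Gamma_-\setminus\mathcal B^*$, let $F(y)=Y^{\ell(y)}(y)$ be the next point of its orbit on a wall. We have $0<\ell(y)\le1$, because the orbit starts transversally and $\theta'=1$. The orbit stays in $Z$ by Step 1, and it arrives transversally on exactly one wall. Thus $F(y)\in\Gamma_+$. Following orbits backwards shows that
\[
F:\Gamma_-\setminus\mathcal B^*\to\Gamma_+\setminus\mathcal B^*
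\]
is a bijection. By transversality, it is locally a $C^1$ diffeomorphism. It preserves $\nu$ by (B1), applied to the closed form $\iota_Y\widehat m$.

After removing countably many null sets, we obtain a set $\Gamma\subset\Gamma_-$ of full measure on which
\[
\mathcal C=R\circ F
\]
is invertible and preserves $\nu$.

Let $\tau(y)\in[0,\Delta t]$ be the physical duration of the flight from $y\in\Gamma$. Apply (B3) to the sets $\{\tau>1/n\}$, $n\ge1$. For almost every $y$ with $\tau(y)>0$, it gives
\begin{equation}\label{eq:nozeno}
\sum_{j\ge0}\tau(\mathcal C^jy)=\sum_{j\ge1}\tau(\mathcal C^{-j}y)=\infty .
\end{equation}

Almost every state of $Z$ can be written uniquely as $Y^\sigma(y)$ with $y\in\Gamma$ and $0<\sigma<\ell(y)$. To see this, follow its orbit backwards to the first wall, and use the first paragraph of this step to discard the orbits that do not arrive in $\Gamma$. In these coordinates, $\widehat m=\nu\otimes\dd\sigma$.

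On $Z^\circ$, replace $\sigma$ by the physical time $v$ elapsed since $y$, so that $\dd v=a\,\dd\sigma$. Up to null sets, this gives
\begin{equation}\label{eq:special}
Z^\circ=\{(y,v):y\in\Gamma,\ 0<v<\tau(y)\},\qquad\Delta t\,m=\nu\otimes\dd v .
\end{equation}
By \eqref{eq:nozeno}, almost every trajectory exists for all $t\in\R$ and has finitely many flights in each bounded time interval. In the coordinates \eqref{eq:special}, $\Psi_t$ is the special flow over the first-return map of $\mathcal C$ to $\{\tau>0\}$. By (B3), it is a measurable group that preserves $m$.

\subsection*{Step 4: Conservation, accuracy and symplecticity}
Flights and reflections preserve $K$, $Q$ and $Z$. On $Z$, we have $x\in U$, $|H(x)-K|\le\varepsilon_1+w$ and $|M(x)-Q|\le r$. This proves (i).

The variable $x$ does not change at reflections or while $a=0$. At all other times, the invariance of $H$ gives
\begin{equation}\label{eq:residual}
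\dot x-\J\nabla H(x)=g\,\J\big(\nabla\HH(s,g^{-1}x)-\nabla H(g^{-1}x)\big).
\end{equation}
Since $g^{-1}x\in\Omega$, the right-hand side has norm at most $\varepsilon_2$. Gronwall's inequality completes the proof of (ii).

The action of $G$ preserves $K$, the walls and the fields $Y$ and $S$, so it commutes with $\Psi_t$. To prove symplecticity, consider on $\mathcal N\times\R$ the closed form and the vector field
\[
\Theta=\varpi+\dd K\wedge\dd t,\qquad\widetilde Y=Y+a\,\partial_t .
\]
By \eqref{eq:hamiltonian} and $YK=0$, we have $\iota_{\widetilde Y}\Theta=a\,\dd K-a\,\dd K=0$.

Fix $t_1>0$, the case $t_1<0$ being symmetric. By \eqref{eq:special}, for almost every $z$ both $z$ and $\Psi_{t_1}(z)$ are interior points of flights, with $a>0$. Between them the trajectory meets the walls finitely many times, always transversally. The field $\widetilde Y$ is also transversal to $\{t=t_1\}$ at the endpoint.

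Near $z$, the map $(z,0)\mapsto(\Psi_{t_1}(z),t_1)$ is therefore a finite composition of $C^1$ maps of two kinds. Those of the first kind move along $\widetilde Y$ from one hypersurface to the next, and they preserve $\Theta$ by (B1). Those of the second kind are $R\times\mathrm{id}$, and they preserve $\Theta$ by Lemma~\ref{lem:reflection}. Since $\Theta$ restricts to $\varpi$ on each slice of constant $t$, we conclude that $\Psi_{t_1}^*\varpi=\varpi$ near $z$. This proves (iii).

\subsection*{Step 5: Counting the reflections}
By the invariance of $m$, we may assume that $I=[0,T]$. For $y'\in\Gamma$, put
\[
t_0(y')=0,\qquad t_n(y')=\sum_{j=1}^n\tau(\mathcal C^{-j}y').
\]
Starting from $(y,v)$, the $n$th meeting with a wall produces the state $y'=\mathcal C^ny$ at time $t_n(y')-v$. It is a reflection exactly when $y'\notin W_0$. As $v$ runs through $(0,\tau(y))$, this time runs through $(t_{n-1}(y'),t_n(y'))$. These intervals are disjoint for fixed $y'$. By \eqref{eq:special} and the invariance of $\nu$,
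\[
\Delta t\int_{Z^\circ}N_I\,\dd m=\int_{\Gamma\setminus W_0}\sum_{n\ge1}\big|(t_{n-1}(y'),t_n(y'))\cap[0,T]\big|\,\dd\nu(y')\le T\,\nu(\Gamma\setminus W_0).
\]
Lemma~\ref{lem:reflection} shows that the incoming and outgoing fluxes are equal. Hence
\[
\nu(\Gamma\setminus W_0)=\tfrac12\nu(Z\cap W_1)+\tfrac12\nu(Z\cap W_2).
\]

The wall $W_1$ has two sides, each with weight $1/(2w)$. By \eqref{eq:loop},
\[
\nu(Z\cap W_1)\le|U|\,\frac{2\varepsilon_1+\varepsilon_3}{w}.
\]
On $W_2$, the identity $DM\,\J\nabla H=0$ and \eqref{eq:residual} give $|\mu'|\le a\,C_M\varepsilon_2$. The ratio of the area of $\partial B_r$ to the volume of $B_r$ is $k/r$, and $\int a=\Delta t$. Therefore
\[
\nu(Z\cap W_2)\le|U|\,\frac{k\,C_M\,\varepsilon_2\,\Delta t}{r}.
\]
Together these estimates give \eqref{eq:cost}.\hfill$\blacksquare$

\section{Proofs of the statistical results}\label{app:statistics}
\begin{proof}[Proof of Corollary~\ref{cor:gibbs}]
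On $Z\cap W_0$, the map $P$ is the first-return map of $\mathcal C$ to $\Gamma\cap W_0$. By (B3), it is defined almost everywhere and preserves $\nu$, which is a constant multiple of $\dd x\,\dd e\,\dd g\,\dd\mu$ there. Since $H_*=H$, we have $K=H(x)+e$ on $W_0$. The joint density in the statement is thus a multiple of $\exp(-\beta K-\langle\zeta,Q\rangle)$, which $P$ preserves. Outside $Z$, the map $P$ is the identity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:averages}]
We may assume that $|f|\le1$ and $\eta\le1$. Put $\kappa=\eta/8$ and
\[
f_T(x)=\frac1T\int_0^Tf(\phi_{H,t}(x))\,\dd t .
\]
By (B4) and the hypothesis, $f_T$ converges in $L^1(U_0)$ to a Borel function of $\Pi$. Compactly supported continuous functions are dense in $L^1$ of the image of Lebesgue measure on $U_0$ under $\Pi$. We can therefore choose $T_1>0$ and $h\in C_c(\R\times\g)$ such that
\[
D=\mathbf 1_{U_0}\,|f_{T_1}-h\circ\Pi|\qquad\text{satisfies}\qquad\int D\,\dd x\le\kappa^2 .
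\]
Set $T_2=2T_1/\kappa$, and choose $\delta>0$ so small that the following hold.
\begin{enumerate}[label=(\alph*)]
\item Every continuous, piecewise $C^1$ curve in $U$ with $|\dot x-\J\nabla H(x)|\le\delta$ satisfies $|f(x(t+v))-f(\phi_{H,v}(x(t)))|\le\kappa$ for $0\le v\le T_2$. This is possible by Gronwall's inequality and the uniform continuity of $f$.
\item The function $h$ varies by at most $\kappa$ over distances up to $6\delta$.
\item The points $x\in U_0$ with $H(x)\ge E-4\delta$ or $\operatorname{dist}(\Pi(x),O^c)\le6\delta$ form a set of measure at most $\kappa$.
\end{enumerate}
None of these choices involves the network.

Discard the initial points in (c). The remaining initial states belong to $Z^\circ$. By Theorem~\ref{thm:main}(i), almost all of them satisfy $|\Pi(x(t))-\Pi(x(0))|\le6\delta$ and $x(t)\in U_0$ for all $t$.

Next, $\int_{Z^\circ}D(x)\,\dd m\le\kappa^2$. By (B4) applied to $\Psi$, we may discard a further set of measure at most $\kappa$ and assume that
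\begin{equation}\label{eq:maximal}
\frac1T\int_0^TD(x(t))\,\dd t\le\kappa\qquad\text{for every }T>0 .
\end{equation}

Let $T\ge T_2$. In the average of $f(x(t))$ over $[0,T]$, replace the integrand successively by
\[
\frac1{T_1}\int_0^{T_1}f(x(t+v))\,\dd v,\qquad f_{T_1}(x(t)),\qquad h(\Pi(x(t))),\qquad h(\Pi(x(0))).
\]
The first replacement changes the average by at most $2T_1/T\le\kappa$. Each of the other three changes it by at most $\kappa$, by (a), \eqref{eq:maximal} and (b) respectively. The average is therefore within $4\kappa$ of $h(\Pi(x(0)))$.

The same argument applies to the exact flow, after discarding a third set of measure at most $\kappa$. The two averages then differ by at most $8\kappa=\eta$ for all $T\ge T_2$. For $T\le T_2$, they differ by at most $\kappa$ by (a). The discarded sets have total measure at most $3\kappa\le\eta$.
\end{proof}

\section{Proof of Proposition~\ref{prop:drift}}\label{app:drift}
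Cut off $H_{\mathrm p}$ and $H_{\mathrm q}$ outside large balls, so that they have compact support and $H$ is unchanged near $\Omega$. This does not change the flow on $U$. Below, $C$ denotes constants that depend only on $H$, $\Omega$ and $\Delta t$.

For $L\in\mathbb N$, put $\Phi_s=\phi_{H_{\mathrm p},s/L}\circ\phi_{H_{\mathrm q},s/L}$ and $\chi_s=(\Phi_s)^L$. Then $\chi$ is a \SF. By \eqref{eq:composition}, its Hamiltonian is
\[
\HH_L(s,\cdot)=\frac1L\sum_{i=0}^{L-1}\big(H_{\mathrm p}+H_{\mathrm q}\circ\phi_{H_{\mathrm p},-s/L}\big)\circ(\Phi_s)^{-i}.
\]
The map $\Phi_s^{\pm1}$ is a consistent one-step method, with step $1/L$, for the field $\pm s\J\nabla H$. Its derivative in $(s,x)$ is a consistent method for the corresponding variational equation. The usual convergence estimate shows that $(\Phi_s)^{\pm i}-\phi_{H,\pm is/L}=\mathcal O(1/L)$ in $C^1$ with respect to $(s,x)$, uniformly for $i\le L$.

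Since $\phi_H$ conserves $H$, it follows that $\HH_L\to H$ in $C^1([0,\Delta t]\times\Omega)$. Moreover, the first derivatives of $\chi_s^{\pm1}(x)$ in $(s,x)$ are bounded by $C$.

For points $x_j$ near $y_j$, write
\[
(q_j,p_j)=g_j^{-1}x_j,\qquad(q_j',p_j')=\chi_{\Delta t}^{-1}(g_j^{-1}x_{j+1}),\qquad0\le j<n .
\]
The exact flow commutes with $G$ on $U$. So if $L$ is large and the $x_j$ are close enough to the $y_j$, these two points are at distance at most $Cc\varepsilon$. We choose such $x_j$, with $|x_j-y_j|<\delta$, so that the $q_j$ are pairwise distinct and the $p_j'$ are pairwise distinct. This imposes finitely many open and dense conditions.

Fix a smooth bump function $\varphi$ on $\R^d$ with $\varphi(0)=1$. For small $\rho>0$, define
\begin{align*}
A(q)&=\sum_j\varphi\Big(\frac{q-q_j}{\rho}\Big)\,(p_j-p_j')\cdot(q-q_j),\\
B(p)&=\sum_j\varphi\Big(\frac{p-p_j'}{\rho}\Big)\,(q_j'-q_j)\cdot(p-p_j').
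\end{align*}
The terms of each sum have disjoint supports. Hence $|A|,|B|\le C\rho c\varepsilon$ and $|\nabla A|,|\nabla B|\le Cc\varepsilon$. By construction, $\phi_{B,1}\circ\phi_{A,1}$ maps $(q_j,p_j)$ to $(q_j',p_j')$.

Fix smooth functions $\beta_1,\beta_2$ on $[0,\Delta t]$ that increase from $0$ to $1$, the first within the first half of the interval and the second within the second half. Then
\[
\bar\psi_s=\chi_s\circ\phi_{B,\beta_2(s)}\circ\phi_{A,\beta_1(s)}
\]
is a \SF{} with the required orbit. Since $\beta_2=0$ wherever $\dot\beta_1\neq0$, formula \eqref{eq:composition} gives
\[
\HH(s,\cdot)=\HH_L(s,\cdot)+\big(\dot\beta_1(s)A+\dot\beta_2(s)B\big)\circ\chi_s^{-1}.
\]
Consequently, for $\rho\le1$, we have $\varepsilon_1\le o(1)+C\rho c\varepsilon$ and $\varepsilon_2,\varepsilon_3\le o(1)+Cc\varepsilon$, where $o(1)\to0$ as $L\to\infty$. We conclude by choosing first $c$ with $Cc\le1/2$, then $L$ large, then the points $x_j$, and finally $\rho$ small.\hfill$\blacksquare$

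\end{document}
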